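# How Thin Is Too Thin? Sharp Thresholds for Learning the Hawkes Likelihood from Thinned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Thinning speeds up the learning of a point process by keeping each event with probability $p$. This paper asks how small $p$ can be before the full-data likelihood gradient is lost. We answer for the one-dimensional Hawkes model with unknown baseline and amplitude and a fixed positive, nonincreasing, integrable kernel. Up to randomization there is one unbiased thinned gradient, and we give it explicitly. Let the data be a stationary Hawkes process with branching ratio $\rho\in(0,1)$ whose kernel is bounded away from zero near the origin. On a sequence of length $T$, the variance of this gradient grows, in probability, with exponent
$$\max\Big\{1,\ \frac{\log((1-p)/p)}{\rho-1-\log\rho}\Big\}.$$
The critical level is therefore $p_\rho=\rho e^{1-\rho}/(1+\rho e^{1-\rho})$. Below it, on long enough windows, no estimator recovers the expected gradient from $n$ thinned sequences at rate $n^{-1/2}$ uniformly over bounded perturbations of the Hawkes law. Under contamination with a bounded exponential moment, we also find the exact minimax exponent for the gradient and, near a nondegenerate fit, for the likelihood-optimal parameter.

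## 1 Introduction

Fitting a Hawkes process is expensive because each event interacts with all earlier ones. Li and Ke [1] proposed to fit it on a random subset, keeping each event independently with probability $p$. Their thinned gradient is unbiased for deterministic intensities, and they note that it can be biased for stochastic ones. They argue that its variance is no larger than that of sampling sub-intervals.

This raises a question that appears not to have been studied. *Can the bias be removed, and how far can one thin before removing it becomes too costly?*

The answer comes from a competition between two exponentials. To undo the thinning of a burst of $k$ events, an unbiased estimator must pay a variance of about $((1-p)/p)^k$. A Hawkes process produces such a burst with probability about $(\rho e^{1-\rho})^k$. The two balance at a level of $p$ that does not depend on the baseline or on the shape of the kernel.

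For the model and data described in Section 2, our contributions are as follows.

- We construct the unbiased thinned gradient and show that it is unique up to randomization (Theorem 3.2).
- We determine the growth exponent of its variance on one long Hawkes sequence, for every $p$ (Theorem 5.1).
- We show that the same threshold binds all estimators, biased or not, near a Hawkes law on a long window (Theorem 5.2).
- We find the exact minimax exponent for gradient and parameter estimation under contamination with exponential tails (Theorem 4.1).

The lower bounds in the last two items allow the data to depart slightly from the Hawkes model. This allowance is necessary, as explained in Section 4.

## 2 Point Processes

A *sequence* is a finite set $\omega\subset[0,T]$. We fit the decouplable intensity from the Hawkes example of [1]:
$$\lambda(t;\theta)=\mu+\alpha\,m(t),\qquad m(t)=\sum_{y\in\omega,\ y<t}\phi(t-y),\qquad\theta=(\mu,\alpha)\in(0,\infty)^2 .$$
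Throughout, $\phi:[0,\infty)\to(0,\infty)$ is fixed, nonincreasing and integrable. Exponential kernels and shifted power laws are examples.

**Likelihood gradient.** The loss is $R(\theta;\omega)=\int_0^T\lambda(t)\,dt-\sum_{x\in\omega}\log\lambda(x)$. With $\beta=\mu/\alpha$ and $\Phi(t)=\int_0^t\phi$,
$$\nabla R=\Big(T-\frac S\mu,\ \ \sum_{y\in\omega}\Phi(T-y)-\frac{|\omega|-S}{\alpha}\Big),\qquad S(\omega)=\sum_{x\in\omega}\frac{\beta}{\beta+m(x)}.\tag{1}$$
The only term that is nonlinear in the events is $S$, the number of events that the model attributes to the baseline.

**Definition 2.1** (Hawkes data). *By Hawkes data we mean a stationary linear Hawkes process $N$ with baseline $\nu>0$ and kernel $h\ge0$, where $\rho=\int h\in(0,1)$ and $h\ge h_0$ on $(0,2\delta)$ for some $h_0,\delta>0$. We set*
$$z_\rho=\frac{e^{\rho-1}}{\rho}>1,\qquad p_\rho=\frac1{1+z_\rho}<\frac12 .$$

The kernel $h$ need not be related to $\phi$. By [2], $N$ is a union of independent clusters whose roots form a Poisson process of rate $\nu$. Within a cluster, each event $y$ has a Poisson process of children with intensity $h(\cdot-y)$. Let $\mathcal C$ be a cluster rooted at $0$.

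**Lemma 2.2** (Bursts). *For Hawkes data the following hold.*

*(1) There is $C_0$ such that $\mathbb E\prod_{y\in N}(1+f(y))\le\exp(C_0\int f)$ for all measurable $f:\mathbb R\to[0,z_\rho-1]$.*

*(2) For every $z>z_\rho$ there are $L<\infty$ and an integer $k_1\ge1$ such that $\mathbb P(|\mathcal C|=k,\ \mathcal C\subset[0,L])\ge z^{-k}$ for all positive multiples $k$ of $k_1$.*

All proofs are in the supplementary material.

## 3 Thinned Point Processes

Fix $p\in(0,1)$, and put $q=1-p$ and $r=q/p$. The thinned sequence is $\omega_p=\{y\in\omega:B_y=1\}$, where the $B_y$ are independent Bernoulli($p$) variables. An estimator sees only $\omega_p$. Write
$$a_{yx}(s)=1-e^{-s\phi(x-y)},\qquad\langle f\rangle=\int_0^\infty\beta e^{-\beta s}f(s)\,ds,$$
and, for $\xi\in\mathbb C$,
$$H_s(\xi;\omega)=\sum_{x\in\omega}\ \prod_{y\in\omega,\ y<x}\big(1-(1-\xi)a_{yx}(s)\big).$$
Then $S(\omega)=\langle H_s(0;\omega)\rangle$. Thinning acts on $H_s$ by an affine change of argument.

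**Lemma 3.1** (Action of thinning). *For all $s\ge0$ and $w\in\mathbb C$,*
$$\mathbb E\,H_s(w;\omega_p)=p\,H_s(q+pw;\omega),\qquad|H_s(w;\omega)|\le|\omega|\max(1,|w|)^{|\omega|}.$$

**Debiased thinned gradient.** The choice $w=-r$ suggests
$$\hat S=\frac1p\sum_{x\in\omega_p}\Big\langle\prod_{y\in\omega_p,\ y<x}\Big(1-\frac{a_{yx}}p\Big)\Big\rangle .\tag{2}$$
Define $\hat\nabla$ from (1) by replacing $S$ with $\hat S$, $|\omega|$ with $|\omega_p|/p$, and $\sum_{y\in\omega}$ with $p^{-1}\sum_{y\in\omega_p}$. Let $V(\omega)=\mathbb E\|\hat\nabla-\nabla R\|^2$, with the expectation over the thinning only.

**Theorem 3.2** (Unique unbiased gradient). *For every sequence $\omega$, $\mathbb E\hat\nabla=\nabla R(\theta;\omega)$. Any other estimator with this property, possibly randomized, has conditional mean $\hat\nabla$ given $\omega_p$, and hence variance at least $V(\omega)$.*

**Remark.** Evaluating the ordinary gradient on $\omega_p$ at $(p\mu,\alpha)$, as in [1], amounts to replacing $m(x)$ by its unbiased estimate inside (1). By Jensen's inequality this overestimates $S$ on average whenever $|\omega|\ge2$.

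For $L\ge0$, put
$$\phi_L(u)=\phi(\operatorname{dist}(u,[0,L])),\qquad\epsilon_L=\min\{\beta/16,\ \phi(L)/4\},\qquad d_L=2\beta/\phi(L).$$
Call a nonempty set $A\subset\omega$ *$L$-isolated* if, for some $t$, we have $A\subset[t,t+L]$ and $\sum_{y\in\omega\setminus A}\phi_L(y-t)\le\epsilon_L$.

**Lemma 3.3** (Cost of a burst). *For every sequence and every $L\ge0$,*
$$\operatorname{Var}\hat S\ \ge\ \frac14\sum_{A\ L\text{-isolated}}r^{|A|}\,(e|A|)^{-2d_L}.$$

## 4 Limits of Thinning for Parameter Estimation

In this section $T$ is fixed, and we observe the thinnings of $n$ independent sequences with law $Q$. The targets are what the full data would reveal:

- $g_Q(\theta)=\mathbb E_Q\nabla R(\theta;N)$, the expected gradient;
- $\theta(Q)=\arg\min_\theta\mathbb E_QR(\theta;N)$, the likelihood-optimal parameter.

For a target $\Psi$ and a class $\mathcal U$ of laws, the minimax risk is $\mathcal R_n(\Psi,\mathcal U)=\inf_{\hat\Psi}\sup_{Q\in\mathcal U}\mathbb E\|\hat\Psi-\Psi(Q)\|$. For $z>1$ define
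$$\gamma(p,z)=\frac12\min\left\{1,\ \operatorname{arcosh}\Big(\frac{z^2-pz+q}{2qz}\Big)\Big/\operatorname{arcosh}\Big(\frac{z^2+pz-q}{2z\sqrt{p(z-q)}}\Big)\right\}.$$

**Theorem 4.1** (Minimax exponent). *Let $z>1$, $M>1$ and $\eta\in(0,1]$, and let $Q_0$ satisfy $\mathbb E_{Q_0}z^{|N|}<\infty$. Put*
$$\mathcal U=\{(1-\eta)Q_0+\eta Q:\ \mathbb E_Qz^{|N|}\le M\}.$$

*(1) For every $\theta$, $\mathcal R_n(g_\cdot(\theta),\mathcal U)=n^{-\gamma(p,z)+o(1)}$.*

*(2) Suppose also that $Q_0(|N|\ge2)>0$ and that $g_{Q_0}(\theta_0)=0$ for some $\theta_0$. For all sufficiently small $\eta$, the minimizer $\theta(Q)$ exists and is unique for every $Q\in\mathcal U$, and $\mathcal R_n(\theta(\cdot),\mathcal U)=n^{-\gamma(p,z)+o(1)}$.*

*Moreover, $\gamma(p,z)=1/2$ if and only if $p\ge1/(1+z)$.*

**Example** (Contaminated Hawkes process). Let $Q_0$ be the model itself, started empty, with $\rho=\alpha_0\int\phi<1$. It is dominated by its stationary version, so Lemma 2.2(1) allows $z=z_\rho$. The exponent equals $1/2$ exactly when $p\ge p_\rho$. By contrast, keeping each whole sequence with probability $p$ estimates the gradient at rate $n^{-1/2}$ for every $p$.

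**Remark.** The least-squares loss involves only single events and pairs of events. Weighting these by $1/p$ and $1/p^2$ removes the bias with finite variance. If the model is known to be exactly right, this estimates $\theta_0$ at rate $n^{-1/2}$ for every $p$. The threshold is the price of reproducing the *likelihood* fit without that knowledge.

## 5 Limits of Thinning for Gradient Estimation and Stochastic Optimization

Stochastic optimization thins one fixed dataset repeatedly, so the relevant quantity is the variance given the data.

**Theorem 5.1** (Variance threshold). *Let $N$ be Hawkes data, fix any $\theta$, and put $V_T=V(N\cap[0,T])$. As $T\to\infty$,*
$$\frac{\log V_T}{\log T}\ \longrightarrow\ \max\Big\{1,\ \frac{\log((1-p)/p)}{\rho-1-\log\rho}\Big\}\quad\text{in probability}.$$
*If $p>p_\rho$, then $\mathbb EV_T=O(T)$. If $p<p_\rho$, then $\mathbb EV_T=\infty$ for all sufficiently large $T$.*

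**Remark.** Suppose instead that unit sub-intervals are kept independently with probability $p$ and evaluated with the full history. The expected variance is then $O(T)$ for every $p$, since the gradient of each sub-interval has a bounded second moment. Below $p_\rho$, therefore, no unbiased thinned gradient can match sub-interval sampling.

Allowing bias does not remove the threshold, even if the law of the data is known up to a factor arbitrarily close to one.

**Theorem 5.2** (Threshold for all estimators). *Let $P$ be the law of Hawkes data on $[0,T]$. Fix $\theta$ and $\eta\in(0,1)$, and let $\mathcal B=\{Q\ll P:|dQ/dP-1|\le\eta\}$.*

*(1) If $p>p_\rho$, then $\mathcal R_n(g_\cdot(\theta),\mathcal B)=O(n^{-1/2})$ for every $T$.*

*(2) If $p<p_\rho$ and $T$ is sufficiently large, then $\sqrt n\,\mathcal R_n(g_\cdot(\theta),\mathcal B)\to\infty$.*

**Stochastic optimization.** The integral in (2) can be replaced by one random draw per event. Each step then takes time quadratic in the number of retained events.

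> **Algorithm 1: Debiased thinning SGD**
>
> **Input:** a sequence $\omega$, a level $p$, a compact convex set $\Theta\subset(0,\infty)^2$, and step sizes.
>
> Repeat:
> 1. Draw a fresh thinning $\omega_p$.
> 2. For each $x\in\omega_p$, draw an independent exponential variable $s_x$ of rate $\mu/\alpha$.
> 3. Form $\hat\nabla$ with $p^{-1}\sum_{x\in\omega_p}\prod_{y\in\omega_p,\,y<x}(1-a_{yx}(s_x)/p)$ in place of $\hat S$.
> 4. Take a gradient step and project onto $\Theta$.

This gradient is unbiased, and Theorem 5.1 holds for its variance as well. If $|\omega|\ge2$, the loss is strongly convex on $\Theta$. With the usual decreasing step sizes, the iterates then converge in mean square to the full-data minimizer over $\Theta$ [17].

## 6 Related Work

**Learning from thinned events.** The closest work is by Mark, Raskutti and Willett [3]. They construct an unbiased loss for a discrete-time Bernoulli autoregression with missing events. Their guarantees assume a bound on the coefficients and the sufficient condition $p>1/\pi$, and they leave open what happens below it. We treat continuous-time Hawkes processes and prove matching lower bounds. Martinez Herrera and Cheysson [4] use thinning for spectral estimation, which needs only second-order corrections.

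**Debiasing with missing data.** Equation (2) is a corrected score in the sense of Nakamura [5]. Extrapolation in the noise level goes back to Cook and Stefanski [6], and Genans and Scornet [7] apply it to SGD with missing covariates. Products of unbiased factors are used for logistic regression in [8], and monomial-wise corrections in [9]. In our setting the number of factors is unbounded, and its tail creates the threshold.

**Inverting sampled counts.** Goodman [10] observed that a unique unbiased estimator under subsampling can be very unstable. Hohn and Veitch [11] invert thinned flow sizes by analytic continuation. Antunes and Pipiras [12] and Chaudhuri and Pipiras [13] study the finite- and infinite-variance regimes of the inversion estimator for a single count, including geometric counts. Klusowski and Wu [14] find a related transition at $p=1/2$ for counting components of a sampled graph. The balance between tail and sampling rate comes from this literature. What is new here is its exact form for the Hawkes likelihood, in which all events interact, and the optimal exponent below the threshold.

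**Minimax theory.** Our use of complex analysis follows Polyanskiy, Suresh and Wu [15] and Polyanskiy and Wu [16]. Without exponential tails, they obtain the exponent $\frac12\min\{1,p/q\}$ for population recovery and distinct elements. This is the limit of $\gamma(p,z)$ as $z\downarrow1$. The proof of Theorem 5.2(2) uses van der Vaart's differentiability argument [18].

## 7 Numerical Values

Table 1 evaluates our formulas at $p=0.2$, one of the levels used in [1]. We ran no simulations, and the exponents are asymptotic.

Table 1: Thresholds, and exponents at $p=0.2$.

| $\rho$ | $p_\rho$ | Variance exponent | $\gamma(0.2,z_\rho)$ |
|---|---|---|---|
| 0.2 | 0.308 | 1.71 | 0.375 |
| 0.5 | 0.452 | 7.18 | 0.195 |
| 0.8 | 0.494 | 59.9 | 0.134 |

The level $p=0.5$ is above the threshold for every $\rho<1$. The level $p=0.2$ is above it only for $\rho$ below about $0.10$.

## 8 Conclusion & Discussion

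The bias of the thinned likelihood gradient can be removed at any $p$. For Hawkes data, the expected variance remains linear in the sequence length above $p_\rho$ and becomes infinite below it.

Our results concern one dimension and a fitted kernel of fixed shape that is positive everywhere. Multidimensional models and compactly supported fitted kernels remain open. So does the exact rate in Theorem 5.2(2).

---

# Supplementary Material

Constants $c,C>0$ may change between lines. They do not depend on $n$, nor on $T$ in statements where $T\to\infty$.

We use Le Cam's two-point bound in the following form. If the thinned laws of $Q,Q'\in\mathcal U$ have $\chi^2$-divergence at most $1/(4n)$, then
$$\mathcal R_n(\Psi,\mathcal U)\ge\tfrac14\|\Psi(Q)-\Psi(Q')\|.\tag{3}$$
Indeed, their $n$-fold products are within $\frac12(e^{1/4}-1)^{1/2}<\frac12$ in total variation.

### Proof of Lemma 2.2 (Bursts)

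The size $K=|\mathcal C|$ has the Borel law $\mathbb P(K=k)=e^{-\rho k}(\rho k)^{k-1}/k!$. Thus $\mathbb P(K=k)^{1/k}\to1/z_\rho$ and $\mathbb Ez_\rho^K=1/\rho$.

(1) The exponential formula for the Poisson process of clusters gives
$$\log\mathbb E\prod_{y\in N}(1+f(y))=\nu\,\mathbb E\int\Big[\prod_{u\in\mathcal C}(1+f(t+u))-1\Big]dt .$$
By the AM–GM inequality, the product is at most $K^{-1}\sum_{u\in\mathcal C}(1+f(t+u))^K$. So the right side is at most $\nu\int[\mathbb E(1+f(t))^K-1]\,dt$. By convexity, the integrand is at most $f(t)(1/\rho-1)/(z_\rho-1)$.

(2) Given an integer $k_0$, choose $L_0$ so that
$$\vartheta:=\mathbb P(K=k_0,\ \mathcal C\subset[0,L_0])\ge\tfrac12\mathbb P(K=k_0).$$
Put $c_0=h_0\delta e^{-\rho}$, and note that $h_0\delta<1$. For $j\ge1$ consider three successive events.

- *The cluster has exactly $j$ points in $[0,\delta]$.* The density of the $j-1$ ordered non-root points is at least $h_0^{j-1}(j-1)!\,e^{-\rho j}$, on a simplex of volume $\delta^{j-1}/(j-1)!$. The probability is therefore at least $c_0^j$.
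- *Each of these points has exactly one child after time $\delta$, and that child lies in $(\delta,2\delta]$.* The conditional probability is at least $c_0^j$.
- *Each of these $j$ children founds a cluster of size $k_0$ and duration at most $L_0$.* The conditional probability is $\vartheta^j$.

On the intersection, $K=j(k_0+1)$ and $\mathcal C\subset[0,2\delta+L_0]$. Since $z>z_\rho$, we have $c_0^2\vartheta\ge z^{-(k_0+1)}$ for large $k_0$. Take $k_1=k_0+1$ and $L=2\delta+L_0$. ∎

### Proof of Lemma 3.1 (Action of thinning)

We have $H_s(w;\omega_p)=\sum_{x\in\omega}B_x\prod_{y<x}(1-B_y(1-w)a_{yx})$. The factors in each term are independent, and $p(1-w)=1-(q+pw)$. This gives the identity. For the bound, note that $1-(1-w)a$ is a convex combination of $1$ and $w$ when $a\in[0,1]$. ∎

### Proof of Theorem 3.2 (Unique unbiased gradient)

Lemma 3.1 at $w=-r$ gives $\mathbb E\hat S=S$, and the linear terms are clearly unbiased. Let $\bar g(A)$ be the mean of another unbiased estimator given $\omega_p=A$. Then
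$$\sum_{A\subset\omega}p^{|A|}q^{|\omega|-|A|}\,\bar g(A)=\nabla R(\theta;\omega)\quad\text{for all }\omega .$$
This determines $\bar g(\omega)$ from the values of $\bar g$ on proper subsets. By induction on $|\omega|$, $\bar g=\hat\nabla$. Conditional Jensen gives the variance bound. ∎

### Proof of Lemma 3.3 (Cost of a burst)

Write $\hat S=F((B_y/p)_{y\in\omega})$, where
$$F(v)=\sum_{x\in\omega}v_x\Big\langle\prod_{y<x}(1-v_ya_{yx})\Big\rangle .$$
The function $F$ is affine in each variable. The variables $B_y/p$ are independent, with mean $1$ and variance $r$. Expanding about $v=\mathbf 1$ gives the orthogonal decomposition
$$\operatorname{Var}\hat S=\sum_{\emptyset\ne A\subset\omega}r^{|A|}\big(\partial_AF(\mathbf 1)\big)^2,\qquad\partial_A=\prod_{y\in A}\frac{\partial}{\partial v_y}.\tag{4}$$
Let $A$ be $L$-isolated, with $k$ points and last point $x_*$. Only the terms $x\ge x_*$ of $F$ survive differentiation. Hence $|\partial_AF(\mathbf 1)|=|I_1-I_2|$, where
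$$I_1=\Big\langle\prod_{y\in A\setminus\{x_*\}}a_{yx_*}\prod_{y<x_*,\ y\notin A}(1-a_{yx_*})\Big\rangle,\qquad I_2=\sum_{x>x_*}\Big\langle\prod_{y\in A}a_{yx}\prod_{y<x,\ y\notin A}(1-a_{yx})\Big\rangle .$$
Put $\epsilon=\epsilon_L$ and $\Pi=\prod_{i=1}^{k-1}(1+d_L/i)^{-1}$. We use the beta integral
$$\int_0^\infty e^{-us}(1-e^{-u's})^{k-1}ds=\frac1u\prod_{i=1}^{k-1}\Big(1+\frac u{iu'}\Big)^{-1}.$$
Isolation and $(\beta+\epsilon)/\phi(L)\le d_L$ give
$$I_1\ge\big\langle e^{-s\epsilon}(1-e^{-s\phi(L)})^{k-1}\big\rangle\ge\tfrac{16}{17}\Pi .$$
For $x>x_*$ and $y\in A$ we have $\phi(x-y)\le\phi_L(x-t)\le\epsilon$. Bound one factor $a_{yx}$ by $s\phi_L(x-t)$ and sum over $x$. Since $\beta s\le2e^{\beta s/2}$ and $\beta/(2\epsilon)\ge d_L$,
$$I_2\le\big\langle s\epsilon(1-e^{-s\epsilon})^{k-1}\big\rangle\le2\epsilon\int_0^\infty e^{-\beta s/2}(1-e^{-s\epsilon})^{k-1}ds\le\frac{4\epsilon}\beta\Pi\le\tfrac14\Pi .$$
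Thus $|\partial_AF(\mathbf 1)|\ge\Pi/2\ge(ek)^{-d_L}/2$. Substitute this into (4). ∎

### Proof of Theorem 4.1 (Minimax exponent)

**Step 1: Two discs.** Put $\kappa=\sqrt{p(z-q)}$, so that $p<\kappa<z-q$. The disc $D=\{|\xi-q|<\kappa\}$ contains $1$, and its closure lies in $\{|\xi|<z\}$. Let $\xi_0\in(0,z)$ solve $(\xi_0-q)(z^2/\xi_0-q)=\kappa^2$. Then $\xi_0$ and $z^2/\xi_0$ are inverse points for both boundary circles. Hence
$$\psi(\xi)=\frac{z(\xi-\xi_0)}{z^2-\xi_0\xi}$$
maps $\{|\xi|<z\}$ onto the unit disc and $D$ onto a disc $\{|w|<\tau\}$.

Put $b=-\psi(0)=\xi_0/z$. The equation for $\xi_0$ and the Möbius invariance of inversive distance give
$$b+\frac1b=\frac{z^2-pz+q}{qz},\qquad\tau+\frac1\tau=\frac{z^2+\kappa^2-q^2}{z\kappa}=\frac{z^2+pz-q}{z\kappa}.$$
Therefore $\gamma=\frac12\min\{1,\log b/\log\tau\}$. We have $b\le\tau$ exactly when $0\in\overline D$, that is, when $q\le pz$. This proves the last assertion of the theorem.

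**Step 2: Upper bound.** Let $N_p^1,\dots,N_p^n$ be the observations, and set
$$G_s(\xi)=\mathbb E_QH_s(\xi;N),\qquad\hat G_s(\xi)=\frac1{np}\sum_{i=1}^nH_s\Big(\frac{\xi-q}p;N_p^i\Big).$$
All bounds in this step are uniform in $s\ge0$ and $Q\in\mathcal U$. By Lemma 3.1, $G_s$ is holomorphic in $\{|\xi|<z\}$ and bounded on compact subsets, and $\mathbb E\hat G_s=G_s$.

At $w=(z-q)/p=(\kappa/p)^2$, the moment $\mathbb Ew^{|N_p|}=\mathbb E(q+pw)^{|N|}$ is bounded. Lemma 3.1 therefore gives $\mathbb E|\hat G_s-G_s|^2\le C/n$ on each compact subset of $D$.

Expand $G_s\circ\psi^{-1}=\sum_jc_jw^j$ and $\hat G_s\circ\psi^{-1}=\sum_j\hat c_jw^j$. For $t_1<\tau$ and $b<t_2<1$, Cauchy's formula gives
$$\mathbb E|\hat c_j-c_j|\le Cn^{-1/2}t_1^{-j},\qquad|c_j|\le Ct_2^{-j}.$$
Estimate $G_s(0)=\sum_jc_j(-b)^j$ by $\tilde G_s=\sum_{j<J}\hat c_j(-b)^j$, with $J=\lceil\log n/(2\log(1/\tau))\rceil$. Then
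$$\mathbb E|\tilde G_s-G_s(0)|\le C(b/t_2)^J+CJn^{-1/2}\max(1,b/t_1)^J .$$
The estimator does not depend on $t_1$ or $t_2$. Letting $t_1\uparrow\tau$ and $t_2\uparrow1$ shows that the error is at most $n^{-\gamma+o(1)}$.

Now $\mathbb E_QS=\langle G_s(0)\rangle$, and $\tilde G_s$ does not depend on $\theta$. On a compact set $\Theta\subset(0,\infty)^2$, the weights $\beta e^{-\beta s}$ have a common integrable majorant. The linear terms of (1) are estimated at rate $n^{-1/2}$. We obtain an estimator $\tilde g$, continuous in $\theta$, with
$$\sup_{Q\in\mathcal U}\mathbb E\sup_{\theta\in\Theta}\|\tilde g(\theta)-g_Q(\theta)\|\le n^{-\gamma+o(1)}.\tag{5}$$

**Step 3: Lower bound.** Fix $z_1>z$, and let $\psi_1,D_1,\tau_1$ be the objects of Step 1 for $z_1$. For an integer $J\ge0$ put
$$\pi_k=(1-1/z_1)z_1^{-k},\qquad\Delta(\xi)=\sum_{k\ge0}\Delta_k\xi^k=\int_1^\xi\psi_1(u)^{2J}du .$$
The $\Delta_k$ are real and sum to zero. Integrating along segments gives $|\Delta|\le2z_1$ on $\{|\xi|\le z_1\}$ and $|\Delta|\le2z_1\tau_1^{2J}$ on $\overline{D_1}$. By Cauchy's estimate, $t_0|\Delta_k|\le\pi_k$ for some $t_0>0$ independent of $J$ and $k$.

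Let $U_k$ be the law of $k$ independent uniform points in $[0,T]$. For $0\le t\le t_0$ define
$$Q^t=(1-\eta)Q_0+\eta\Big[(1-\epsilon_0)U_0+\epsilon_0\sum_k(\pi_k+t\Delta_k)U_k\Big].$$
Since $\sum_k\pi_kz^k<\infty$, a small fixed $\epsilon_0>0$ ensures that $Q^t\in\mathcal U$.

Thinning maps mixtures of the $U_k$ to mixtures of the $U_k$, substituting $q+pw$ in the generating function of the weights. It turns $\pi_k$ into $(1-1/w_1)w_1^{-k}$, where $w_1=(z_1-q)/p$. It turns $\Delta_k$ into the Taylor coefficients $\Delta_k^p$ of $\Delta(q+pw)$. The circle $|w|=\sqrt{w_1}$ corresponds to $\partial D_1$. By Parseval's identity, the $\chi^2$-divergence of the thinned $Q^t$ from the thinned $Q^0$ is at most
$$Ct^2\sum_k(\Delta_k^p)^2w_1^k\le Ct^2\tau_1^{4J}.\tag{6}$$

We next separate the targets. Let $X$ be uniform on $[0,T]$, and put $\Lambda_s(x)=1-T^{-1}\int_0^xa_{yx}(s)\,dy\in[0,1]$. Then $\mathbb E_{U_k}S=k\langle\mathbb E\Lambda_s(X)^{k-1}\rangle$, so
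$$\mathbb E_{Q^t}S-\mathbb E_{Q^0}S=\eta\epsilon_0t\,\big\langle\mathbb E\,\psi_1(\Lambda_s(X))^{2J}\big\rangle .$$
The integrand is nonnegative. For any $\epsilon>0$ we have $\Lambda_s(x)\le\epsilon$ when $x$ is near $T$ and $s$ is large. Also, $|\psi_1|$ decreases from $0$ up to its zero. So for small $\epsilon$, the first coordinate of (1) gives
$$\|g_{Q^t}(\theta)-g_{Q^0}(\theta)\|\ge c_\epsilon\,t\,|\psi_1(\epsilon)|^{2J}.\tag{7}$$

If $\gamma=1/2$, take $J=0$ and $t=cn^{-1/2}$. Then (3), (6) and (7) give a risk of at least $cn^{-1/2}$.

Otherwise take $t=t_0$ and the least $J$ for which (6) is at most $1/(4n)$. Then $\tau_1^{2J}\asymp n^{-1/2}$, and the risk is at least $c\,n^{-\log|\psi_1(\epsilon)|/(2\log\tau_1)}$. Letting $\epsilon\downarrow0$ and $z_1\downarrow z$ proves part (1).

**Step 4: The parameter.** The Hessian of $R$ is $\sum_{x\in\omega}(1,m(x))^{\mathsf T}(1,m(x))/\lambda(x)^2$. It is positive definite when $|\omega|\ge2$, because $m$ vanishes at the first event and not at the second. On a closed ball $\Theta\subset(0,\infty)^2$ centred at $\theta_0$, its norm is at most $C|\omega|$.

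For $\eta\le1/2$, the eigenvalues of the expected Hessian therefore lie in a fixed interval $[c,C]$, for all $\theta\in\Theta$ and $Q\in\mathcal U$. Also $\|g_Q(\theta_0)\|\le C\eta$. For small $\eta$, the convex function $\mathbb E_QR$ thus has a unique minimizer, which is interior to $\Theta$, and
$$c\|\theta-\theta(Q)\|\le\|g_Q(\theta)\|\le C\|\theta-\theta(Q)\|\qquad(\theta\in\Theta).$$

For the upper bound, let $\hat\theta$ minimize $\|\tilde g\|$ on $\Theta$. Then $\|g_Q(\hat\theta)\|\le2\sup_\Theta\|\tilde g-g_Q\|$, and (5) applies.

For the lower bound, apply (7) at $\theta=\theta(Q^0)$, which does not depend on $n$. This gives $\|\theta(Q^t)-\theta(Q^0)\|\ge c\,t\,|\psi_1(\epsilon)|^{2J}$, and we conclude as in Step 3. ∎

### Proof of Theorem 5.1 (Variance threshold)

By (1), $\mu^{-2}\operatorname{Var}\hat S\le V(\omega)\le C(\operatorname{Var}\hat S+|\omega|)$. Note that $\log z_\rho=\rho-1-\log\rho$, and that $p>p_\rho$ is equivalent to $r<z_\rho$.

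**Step 1: A deterministic upper bound.** Put $\bar r=\max(1,r)$. For $a\in[0,1]$, convexity gives
$$\mathbb E(1-aB_y/p)^2=(1-a)^2+ra^2\le1+(\bar r-1)a .$$
Let $W_x(s)=\prod_{y<x}(1+(\bar r-1)a_{yx}(s))$. The expansion behind (4) gives
$$\operatorname{Var}\hat S\le r\sum_y\mathbb E\big(\partial_yF(B/p)\big)^2,$$
since the right side is (4) with each term multiplied by $|A|$. Here
$$\partial_yF(v)=\Big\langle\prod_{y'<y}(1-v_{y'}a_{y'y})-\sum_{x>y}v_xa_{yx}\prod_{y'<x,\ y'\ne y}(1-v_{y'}a_{y'x})\Big\rangle .$$
Apply Jensen's inequality in $s$, Minkowski's inequality over the thinning, and $a_{yx}\le s\phi(x-y)$. This yields
$$\operatorname{Var}\hat S\le C\sum_{y\in\omega}\Big\langle W_y+s^2\Big(\sum_{x>y}\phi(x-y)W_x^{1/2}\Big)^2\Big\rangle .\tag{8}$$
The independent draws in Algorithm 1 add at most $p^{-1}\sum_x\langle W_x\rangle$. So (8) covers that version too, and Theorem 3.2 extends the lower bounds below to it.

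**Step 2: Moments.** Let $n_j=N([j,j+1))$. For $l\ge0$ let $\bar\phi_l=\phi(\max(l-1,0))$, which is a summable sequence. Put
$$\overline W_j(s)=\prod_{l\ge0}\big(1+(\bar r-1)(1-e^{-s\bar\phi_l})\big)^{n_{j-l}},\qquad Y_j=n_j+n_j^2\sum_{l\ge0}\bar\phi_l\,n_{j-l}.$$
For $x\in[j,j+1)$ we have $W_x\le\overline W_j$. Group the events in (8) by unit intervals and apply Cauchy–Schwarz with weights $\bar\phi_l$. We obtain
$$V_T\le C\sum_{0\le j\le T}X_j,\qquad X_j=Y_j\,\big\langle(1+s^2)\overline W_j(s)\big\rangle .$$
The sequence $(X_j)$ is stationary. By Lemma 2.2(1), $Y_0$ has moments of all orders.

Let $0<u\le1$ satisfy $\bar r^{\,u}<z_\rho$, and choose $u'>u$ with $\bar r^{\,u'}\le z_\rho$. Lemma 2.2(1) gives
$$\log\mathbb E\,\overline W_0(s)^{u'}\le C\sum_l(1-e^{-s\bar\phi_l})=o(s)\qquad(s\to\infty),$$
where the last step is dominated convergence. Since $\overline W_0$ is nondecreasing in $s$ and $x\mapsto x^u$ is subadditive, Hölder's inequality gives
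$$\mathbb EX_0^u\le\sum_{i\ge1}e^{-u\beta(i-1)}(1+i^2)^u\ \mathbb E\big[Y_0^u\,\overline W_0(i)^u\big]<\infty .$$
Consequently $\mathbb EV_T^u\le CT$ for $T\ge1$.

If $r<z_\rho$, we may take $u=1$, so $\mathbb EV_T=O(T)$. Otherwise we may take any $u<\log z_\rho/\log r$. Markov's inequality then gives the upper bound on the exponent.

**Step 3: The linear lower bound.** For $L\ge0$ put $I_N(t)=\sum_{y\in N}\phi_L(y-t)$. This process is stationary and ergodic, with finite mean.

We claim that $\mathbb P(I_N(0)\le\epsilon)>0$ for every $\epsilon>0$. The mean contribution of clusters rooted outside $[-M,M]$ tends to zero as $M\to\infty$. Independently of those clusters, there is a positive probability that no root falls in $[-M,M]$. The claim follows from Markov's inequality.

Take $L=0$. By the Mecke formula, clusters consisting of a single event $t$ with $I_{N\setminus\{t\}}(t)\le\epsilon_L$ occur at the positive rate $\nu e^{-\rho}\,\mathbb P(I_N(0)\le\epsilon_L)$. Each of them is a $0$-isolated set. The ergodic theorem and Lemma 3.3 give $V_T\ge cT$ with probability tending to one.

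**Step 4: The largest bursts.** Let $r>z_\rho$, fix $z>z_\rho$, and take $L$ and $k_1$ from Lemma 2.2(2). Put $\nu_T=(\log T)/T$. Let $k$ be the largest multiple of $k_1$ with $\nu z^{-k}\ge\nu_T$, so that $k\sim\log T/\log z$.

Clusters of size $k$ and duration at most $L$ arrive at rate at least $\nu_T$. Mark them independently so that the marked ones arrive at rate exactly $\nu_T$. Let $N'$ consist of the unmarked clusters together with an independent copy of the marked ones. Then $N'$ has the law of $N$ and is independent of the marked clusters.

By Step 3 and the ergodic theorem, the set $\{t\in[0,T-L]:I_{N'}(t)\le\epsilon_L/2\}$ has length at least $cT$ with probability tending to one. Since $\nu_TT\to\infty$, it contains a marked root with probability tending to one.

Sum, over the marked roots $t\in[0,T]$, the contributions of the *other* marked clusters to $I_N(t)$. The expectation of this sum is
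$$T\nu_T^2\,k\int\phi_L\ \longrightarrow\ 0 .$$
So, with probability tending to one, some marked cluster is an $L$-isolated subset of $N\cap[0,T]$. Lemma 3.3 then gives
$$V_T\ge c\,r^kk^{-2d_L}=T^{\log r/\log z+o(1)}.$$
Letting $z\downarrow z_\rho$ and using Step 3 proves the limit.

**Step 5: Infinite mean.** Let $z_\rho<z<r$, take $L$ and $k_1$ as above, and let $T\ge L+1$. The number of clusters meeting $[0,T]$ is Poisson with finite mean. For each multiple $k$ of $k_1$, consider the event that exactly one cluster meets $[0,T]$, and that it is rooted in $[0,1]$, has size $k$ and has duration at most $L$. These events are disjoint, and each has probability at least $c_Tz^{-k}$ for some $c_T>0$. By Lemma 3.3,
$$\mathbb E\operatorname{Var}(\hat S\mid N)\ge c_T'\sum_{k\in k_1\mathbb N}(r/z)^kk^{-2d_L}=\infty .\tag{9}$$
Hence $\mathbb EV_T=\infty$. ∎

### Proof of Theorem 5.2 (Threshold for all estimators)

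(1) Step 2 above gives $\mathbb E_P\|\hat\nabla\|^2<\infty$ for every $T$. For $Q\in\mathcal B$ this second moment is at most doubled. The average of $\hat\nabla$ over the $n$ observations is unbiased for $g_Q(\theta)$, so its risk is $O(n^{-1/2})$.

(2) Take $T$ large enough for (9), and suppose that $\sqrt n\,\mathcal R_n$ is bounded along a subsequence. Let $f(N)$ be bounded with $\mathbb E_Pf=0$, and let $\sigma>\|\mathbb E_P[f\mid N_p]\|_2$. For large $n$, the law
$$Q=\Big(1+\frac f{2\sigma\sqrt n}\Big)P$$
belongs to $\mathcal B$. Its thinned law has $\chi^2$-divergence at most $1/(4n)$ from that of $P$. Apply (3) to the first coordinate of (1) along the subsequence, and let $\sigma$ decrease. This gives
$$|\mathbb E_P[fS]|\le C\,\|\mathbb E_P[f\mid N_p]\|_2,$$
with $C$ independent of $f$.

By the Riesz representation theorem, there is a square-integrable $\zeta(N_p)$ with $\mathbb E_P[f\zeta(N_p)]=\mathbb E_P[fS]$ for all such $f$. After adding a constant to $\zeta$, we have
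$$\mathbb E[\zeta(N_p)\mid N=\omega]=S(\omega)\quad\text{for }P\text{-almost every }\omega .$$

The intensity of $N$ is at least $\nu$ and is almost surely integrable on $[0,T]$. So $P$ is equivalent to a Poisson law. Under a Poisson law, almost every sequence has no subset in a given null set. The last display therefore holds simultaneously for all subsets of almost every $\omega$.

The induction in the proof of Theorem 3.2 now gives $\zeta(N_p)=\hat S$ almost surely. Thus $\hat S$ is square-integrable, which contradicts (9). ∎
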